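# The Cost of the Quantization Gain: Minimax Limits of Fixed-Length Uplinks for Strongly Convex Federated Learning with Stateless Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Shen and Chen showed that federated averaging keeps its $\mathcal O(1/T)$ rate when clients upload weight differentials at a constant bit-width. Their proof uses a data-dependent quantization gain, a real number whose transmission is not counted. We determine what is possible when every uplink bit is counted. We consider smooth, strongly convex losses, gradient noise with only a variance bound, and stateless clients that send at most $R$ bits per upload. The downlink and shared randomness are free. We find the worst-case number of uploads needed for normalized error $\varepsilon$, up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $R$ and in the dimension $d$. The slowdown relative to unquantized training has order $1+d/\ln(1+2^R/\ln(1/\varepsilon))$. For $d=1$ it is asymptotically $x\coth x$, where $x=\ln(1/\varepsilon)/(2^R-1)$. Hence, in fixed dimension, a worst-case $\mathcal O(1/T)$ rate is attainable if and only if $R\ge\log_2\ln T-\mathcal O(1)$. If the fixed-point quantizer of Zheng et al. is used with a gain set by the server, then $\Theta(\log T)$ bits per weight are necessary and sufficient.

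## I. Introduction

In federated learning (FL), devices train a shared model by repeatedly uploading updates to a server [2]. A wireless system usually reserves the resources for an upload before the update has been computed. The designer must therefore choose a message length that works for every update that may occur.

Zheng, Shen and Chen [1] study this choice for a quantizer that multiplies by a gain $G$, rounds, and limits the result to $B$ bits. To obtain an $\mathcal O(1/T)$ rate, they let $B$ grow logarithmically when weights are sent, but keep it constant when weight differentials are sent. The second result, their Theorem 2, assumes only second-moment bounds on the stochastic gradients. Its proof takes $G=2^{B-1}/\|\mathbf d\|_\infty$ for each differential $\mathbf d$ [1, Lemma 7]. The receiver needs this number in order to scale down.

A system must either spend bits on the gain or choose it without seeing the update. This paper determines the cost of both options. All results are worst-case statements for smooth, strongly convex losses, finite-variance noise and stateless clients, with a free downlink and shared randomness. The contributions are as follows.

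1. We determine the minimax number of $R$-bit uploads, including its leading constant, uniformly in $d$ and $R$. The answer is given by the best relative error with which $2^R$ points can represent a vector of uniform direction and log-uniform length. The converse allows two-way interaction, and a one-way scheme attains it.

2. We evaluate this quantity up to universal constants for all parameters, and asymptotically in three regimes. For fixed $d$, every constant message length loses a factor of order $\ln T$. The threshold for an $\mathcal O(1/T)$ rate is $\log_2\ln T$ bits, up to an additive constant.

3. We show that the quantizer of [1] with a preset gain loses a factor of order $1+(\log T)/B$, for fixed $d$ and $B\ge3$. The lower bound holds however the server adapts the gain across rounds, clients and layers. In this setting, differentials need the same order of precision that [1] uses for weights.

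Section II reviews earlier work and Section III gives the model. Sections IV and V treat general messages and preset gains. Section VI concludes, and the appendices contain the proofs.

## II. Related Works

Gradient compressors commonly send a norm or scale as a floating-point number [3], [5], send exponents [4], or use a scale shared by all devices [6]. Mayekar and Tyagi [7] study strictly fixed-length messages for convex optimization. Under a second-moment bound, they encode the norm with $\mathcal O(\log\log T)$ bits, and they prove a lower bound for uniform quantizers of the norm. For arbitrary encoders, lower bounds with a slowdown of order $d/R$ are known [8], [9]. This factor does not grow with $T$. Jiang, Gao and Cai [10] study exact minimax one-bit unbiased compression and match the rate of [9] on its Gaussian family.

The closest work concerns scalar mean estimation from one bit per sample. Lau and Scarlett [11], [12] showed that, with only a variance bound, the sample complexity carries an extra factor of order $\ln(1/\varepsilon)$. Miao [13] attained the same order without interaction. Thus the logarithmic penalty for $d=R=1$, and its origin in variance spread over many scales, are known. We add the leading constant, the dependence on all $R$ and $d$, and a converse that allows several exchanges with each client. To our knowledge these are new.

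Several tools are borrowed. Bounding Fisher information by quantizing the score, also for interactive protocols, follows Barnes, Han and Özgür [14]. We combine this with the van Trees inequality [15]. Our hard instances are normal variance-mean mixtures [16]. Removing bias by random rotation and rescaling follows [5], and quantization for relative error is studied in [17].

## III. System Model

There are $N$ clients with losses $F_c:\mathbb R^d\to\mathbb R$. The goal is to find the minimizer $w^*$ of $F=\frac1N\sum_cF_c$. A client accesses its loss only through stochastic gradients, computed on independent mini-batches from its local distribution. Each of $T$ rounds has four steps.

1. **Downlink.** The server selects $K$ distinct clients uniformly at random and sends them arbitrary messages.
2. **Local computation.** Each selected client evaluates at most $E$ stochastic gradients, at points of its choice.
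3. **Uplink.** The server requests bits one at a time, at most $R$ from each selected client. It may send further messages between requests. The $R$ bits include any gain, exponent or overflow flag.
4. **Aggregation.** The server updates its state, which is unlimited. The clients retain nothing, as in FedAvg.

Finally, the server outputs $\hat w$. Shared and private randomness are free. One participation of one client is called an *upload*, so a protocol uses $n=KT$ uploads. We write $m=2^R-1$.

## IV. Uplink Communication with a Fixed Message Length

### A. What to Transmit: Magnitude versus Direction

Suppose that the noise has unit variance and the target error is $\varepsilon$. Rare gradients of size up to $1/\varepsilon$ can move the mean by $\varepsilon$, so they cannot be discarded. The codebook must serve a range of logarithmic length $\Lambda=\ln(1/\varepsilon)$, and it must also describe directions.

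The following quantity measures how well both can be done. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $\tau$ be independent and uniform on $[0,\Lambda]$. With $y_0=0$, define

$$
\rho_d(m,\Lambda)=1-\inf_{y_1,\dots,y_m\in\mathbb R^d}\ \mathbb E\min_{0\le i\le m}\|u-e^{-\tau}y_i\|^2 .\tag{1}
$$

The expectation is the mean squared relative error in representing $e^\tau u$.

### B. How to Transmit: Cyclic Gain Quantization

Our quantizer makes every input look like the vector in (1). Set

$$
\Lambda_+=\Lambda+7\ln\Lambda,\qquad \kappa^2=\min\{1,\ln(m+1)/d\},\qquad r_0=1/\Lambda,\qquad r_1=\Lambda/\varepsilon .
$$

Choose nonzero $y_1,\dots,y_m$ that attain at least $(1-1/\Lambda)\rho_d(m,\Lambda_+)$ in (1) with range $\Lambda_+$. Put $\tau_i=\ln(\|y_i\|/\kappa)$. An index $i\ge1$ is *admissible at* $\tau$ if $|\tau-\tau_i|\le2\ln\Lambda$. Index $0$ is always admissible.

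Let $z(u,\tau)$ be the admissible vector $e^{-\tau}y_i$ nearest to $u$. Let $A=\mathbb E\langle u,z(u,\tau)\rangle$, with $\tau$ uniform on $[0,\Lambda_+)$. For each upload, the two ends share a fresh uniformly random orthogonal matrix $U$ and an independent uniform $\sigma\in[0,\Lambda_+)$. An input $x$ is processed as follows.

1. **Limit.** If $\|x\|>r_1$, shorten $x$ to length $r_1$. If $\|x\|<r_0$, extend it to length $r_0$ with probability $\|x\|/r_0$, and otherwise send index $0$.
2. **Scale cyclically.** Set $u=Ux/\|x\|$ and $\tau=\ln\|x\|+\sigma-j\Lambda_+$, where the integer $j$ puts $\tau$ in $[0,\Lambda_+)$.
3. **Round.** Send the index $i$ of $z(u,\tau)$, using $R$ bits.
4. **Scale down.** The server outputs $Q(x)=A^{-1}e^{j\Lambda_+-\sigma}U^{\mathsf T}y_i$, or $0$ if $i=0$.

The integer $j$ need not be sent. For $i\ge1$, admissibility confines $j\Lambda_+$ to a known interval of length $\ln(r_1/r_0)+4\ln\Lambda<\Lambda_+$. The index therefore determines the gain.

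### C. Convergence Analysis with a Fixed Message Length

**Assumption 1.**

1. $F$ is $L$-smooth and $\mu$-strongly convex, and $\|w^*\|\le D$.
2. Let $\|w\|\le D$, and let $g$ be the average of $E$ independent stochastic gradients at $w$ from one uniformly chosen client. Then $\mathbb Eg=\nabla F(w)$ and $\mathbb E\|g-\nabla F(w)\|^2\le v$.

The variance $v$ includes both mini-batch noise and non-i.i.d. data. The second-moment bound $H^2$ of [1] gives item 2 with $v=H^2$.

Let $n^*(\varepsilon)$ be the least number of uploads with which some protocol guarantees

$$
\mathbb E\|\hat w-w^*\|^2\le\varepsilon^2v/\mu^2\tag{2}
$$

on every instance satisfying Assumption 1. The protocol may depend on all the parameters. Without quantization, this number is $(1+o(1))\varepsilon^{-2}$. The excess loss lies between $\mu/2$ and $L/2$ times the squared distance, so the orders of convergence below also hold for $\mathbb EF(\hat w)-F(w^*)$.

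**Theorem 1.** *Fix $K$ and positive $\mu\le L$, $D$, $v$. There are $C,\varepsilon_0>0$, depending only on these, such that for all $\varepsilon<\varepsilon_0$, all $d,R,E\ge1$ and all $N\ge K$,*

$$
\bigl|\,\varepsilon^2\,n^*(\varepsilon)\,\rho_d(m,\Lambda)-1\bigr|\le C\,\frac{\ln\Lambda}{\Lambda},\qquad \Lambda=\ln\frac1\varepsilon .
$$

The proof is in Appendix A. The upper bound uses projected mini-batch SGD with the quantizer above. Negotiating a gain within a round therefore brings no first-order improvement.

The lower bound uses identical clients, quadratic losses, and a noise distribution that depends on $\varepsilon$. On the ball $\|w\|\le D$, these instances satisfy Assumption 1 of [1], with mini-batch variance at most $Ev$ and $H^2=Ev+4\mu^2D^2$.

**Theorem 2.** *Let $\Lambda\ge1$ and $s=m/\Lambda$. The following hold with a universal $c>0$, and each limit is uniform in the remaining parameters.*

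- *(a) $c\min\{1,\ln(1+s)/d\}\le\rho_d(m,\Lambda)\le\min\{1,4\ln(1+s)/d\}$.*
- *(b) As $\Lambda\to\infty$, $\rho_1(m,\Lambda)\sim s\tanh(1/s)$.*
- *(c) As $s\to0$, $\rho_d(m,\Lambda)\sim s/d$.*
- *(d) As $s\to\infty$, $\rho_d(m,\Lambda)\sim1-s^{-2/d}$.*

**Corollary 1.** *In the setting of Theorem 1, also fix $d$. Let $\mathcal E(T)$ be the minimax value of $\mathbb E\|\hat w-w^*\|^2$ over $T$-round protocols with $R_T$ bits per upload.*

1. *$\mathcal E(T)=\mathcal O(1/T)$ if and only if $R_T\ge\log_2\ln T-\mathcal O(1)$.*
2. *$\mathcal E(T)\sim v/(\mu^2KT)$ if and only if $R_T-\log_2\ln T\to\infty$.*
3. *If $R_T=R$ is constant, then*

$$
\mathcal E(T)\sim\frac{d}{2(2^R-1)}\cdot\frac{v\ln T}{\mu^2KT}.
$$

Both statements are proved in Appendix B. Well below $\log_2\Lambda$ bits, each extra bit cuts the number of uploads by about half or more. Well above this point, the efficiency is $1-2^{-2R'/d}$ with $R'\approx R-\log_2\Lambda$. This is the fraction of variance retained by a Gaussian rate-distortion code with $R'$ bits.

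When a large model is encoded as one vector, the deduction of $\log_2\Lambda$ bits is small. When weights are encoded separately, each must pay it, because the scalar lower bound applies to an instance with one noisy coordinate.

## V. Uplink Communication with a Preset Gain

### A. Fixed-Point Protocols

A *$B$-bit fixed-point protocol* restricts the clients as follows. A client takes $E$ SGD steps from the broadcast model, or one step with the average of $E$ gradients. It multiplies each coordinate of its weight or differential by a gain, applies nearest or stochastic rounding, and limits the result to $[-2^{B-1},2^{B-1}-1]$.

The server chooses the gains and step sizes before the client draws its mini-batches. They may be random, depend on the whole past, and differ across clients and coordinates. The server may process the received integers in any way. This class includes the tuned quantization of [1] and any layer-wise gains set by the server.

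### B. Convergence Analysis with a Preset Gain

Let $n^*_{\rm fix}(\varepsilon)$ be the least number of uploads with which a fixed-point protocol guarantees (2) under Assumption 1.

**Theorem 3.** *Fix $d,K,\mu,L,D,v$. For all sufficiently small $\varepsilon$, uniformly in $B\ge3$, $E$ and $N\ge K$,*

$$
n^*_{\rm fix}(\varepsilon)=\Theta\!\left(\frac1{\varepsilon^2}\Bigl(1+\frac{\ln(1/\varepsilon)}B\Bigr)\right).
$$

*The lower bound also holds for $B=1,2$. In particular, these protocols attain a worst-case $\mathcal O(1/T)$ rate if and only if $B=\Omega(\log T)$.*

The proof is in Appendix C. A uniform grid of $2^B$ points covers only about $B$ octaves, while a general codebook of that size can cover about $2^B$. This accounts for the exponential gap between Theorem 3 and Corollary 1.

## VI. Conclusions

For strongly convex FL with stateless clients and only a variance bound, the constant bit-width of differential transmission depends on the gain being free. In fixed dimension, counting the gain moves the threshold for a worst-case $\mathcal O(1/T)$ rate to $\log_2\ln T$ bits per message. Presetting it in a fixed-point quantizer moves the threshold to order $\log T$ bits per weight.

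The lower bounds do not cover constraints on average message length, clients that carry errors between rounds, or stronger tail assumptions. Efficient codebooks for (1) remain to be found, as does a closed form when $d\ge2$ and $m$ is proportional to $\Lambda$.

## Appendix A: Proof of Theorem 1

### A. Notations

Dividing all losses by $\sqrt v$, we assume $v=1$. We take $\Lambda$ large. Implied constants depend only on $K,\mu,L,D$. Define

$$
\Phi(j,\Lambda)=\Lambda\rho_d(j,\Lambda)=\sup_{y_1,\dots,y_j}\int_1^{e^\Lambda}\mathbb E\max_{0\le i\le j}\bigl(2\langle ru,y_i\rangle-\|y_i\|^2\bigr)\frac{dr}{r^3}.\tag{3}
$$

Rescaling the codebook shows that the range of integration may be any interval $[a,ae^\Lambda]$. The function $\Phi$ is nondecreasing in both arguments. Also, $\Phi(j+1,\Lambda)\le\Phi(j,\Lambda)+\Phi(1,\Lambda)\le2\Phi(j,\Lambda)$ for $j\ge1$.

**Hard instances.** Put

$$
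\Lambda_-=\Lambda-3\ln\Lambda,\qquad v_0=1-\frac1\Lambda,\qquad \lambda=\frac{v_0}{E\Lambda_-},\qquad r_{\max}=\Lambda e^{\Lambda_-}=\frac1{\varepsilon\Lambda^2}.
$$

Let $r$ have density $\lambda r^{-3}$ on $[\Lambda,r_{\max}]$, with the remaining mass at $0$. Then $\mathbb Er^2=v_0/E$. With $p=\mathbb P(r>0)$, we have $q:=Ep\le\Lambda^{-2}$.

Let $Z\sim\mathcal N(0,I/d)$ be independent of $r$. For $\|\theta\|\le\Lambda\varepsilon$, set

$$
x=rZ+r^2\theta/v_0 .
$$

Every client has stochastic gradients $\mu w-Ex$, with a fresh $x$ for each evaluation. Thus $F(w)=\frac\mu2\|w\|^2-\langle\theta,w\rangle$, and $w^*=\theta/\mu$ has norm at most $D$ for small $\varepsilon$. Since $\|\theta\|r_{\max}\le1/\Lambda$, the average of $E$ gradients has variance at most

$$
E\,\mathbb E\|x\|^2\le v_0+\frac1{v_0\Lambda^2}\le1 .
$$

Hence Assumption 1 holds.

The *data* of an upload are $(r_j,x_j)_{j\le E}$. The law of $r_j$ does not depend on $\theta$, and $x_j$ is Gaussian given $r_j$. The score of the data with respect to $\theta$ is therefore $(d/v_0)S$, where $S=\sum_{j\le E}r_jZ_j$.

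### B. Lemmas

**Lemma 1 (Cyclic gain quantization).** *The quantizer of Section IV-B satisfies, for all $x$,*

$$
\|\mathbb EQ(x)-x\|\le\frac\varepsilon\Lambda(1+\|x\|^2),\qquad \mathbb E\|Q(x)\|^2\le V(\|x\|^2+\Lambda^{-2}),\tag{4}
$$

*with $1\le V\le(1+\mathcal O(1/\Lambda))/\rho_d(m,\Lambda_+)$.*

**Lemma 2 (Quantized SGD).** *If a quantizer satisfies (4) with $V\ge1$, then $(1+\mathcal O(1/\Lambda))V\varepsilon^{-2}$ uploads suffice for (2).*

**Lemma 3 (Information in one upload).** *Fix $\theta$. If $M$ is a function of the data of one upload and takes at most $m+1$ values, then*

$$
\mathbb E\|\mathbb E[S\mid M]\|^2\le\Psi:=(1+\mathcal O(1/\Lambda))\,\Phi(m,\Lambda_-)/\Lambda_- .
$$

**Lemma 4 (Information in the transcript).** *Fix all randomness of a protocol other than the data. The Fisher information matrix of its uplink bits satisfies $\operatorname{tr}\mathcal I(\theta)\le n(d/v_0)^2\Psi$.*

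### C. Proof of Theorem 1

Write $\rho=\rho_d(m,\Lambda)$. Monotonicity of $\Phi$ gives $\rho_d(m,\Lambda_+)\ge\rho\Lambda/\Lambda_+$. Lemmas 1 and 2 then give the upper bound on $n^*$.

For the lower bound, let $b=\Lambda\varepsilon/\sqrt d$. Draw the coordinates of $\theta$ independently with density $b^{-1}\cos^2(\pi\theta_i/(2b))$ on $[-b,b]$. For this prior, the van Trees inequality [15] states that every estimator satisfies

$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+d\pi^2/b^2}.
$$

Its regularity conditions hold here. There are finitely many transcripts, and each has a probability that is either identically zero or positive and smooth in $\theta$.

Apply the inequality to $\hat\theta=\mu\hat w$ for each value of the protocol's randomness, and average. By (2) and Lemma 4,

$$
n\Psi/v_0^2\ge\varepsilon^{-2}(1-\pi^2/\Lambda^2).\tag{5}
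$$

Finally, $\Phi(m,\Lambda_-)\le\Lambda\rho$, so $\Psi\le(1+\mathcal O(\ln\Lambda/\Lambda))\rho$. This proves the lower bound. ∎

### D. Deferred proofs of lemmas

**Proof of Lemma 1.** We first bound the loss caused by admissibility. Let $\gamma=\max_{i\ge1}|\langle u,y_i\rangle|/\|y_i\|$. We have $\gamma\le1$, and the spherical cap bound gives $\mathbb P(\gamma>t)\le2me^{-dt^2/2}$. Hence $\mathbb E\gamma^4=\mathcal O(\kappa^4)$.

A candidate $z=e^{-\tau}y_i$ has value $f=1-\|u-z\|^2=2\langle u,z\rangle-\|z\|^2$. If it is not admissible, there are two cases.

- If $\|z\|<\kappa/\Lambda^2$, then $f\le2\gamma\kappa/\Lambda^2$.
- If $\|z\|>\kappa\Lambda^2$, then $f\le\gamma^2$, and $f>0$ requires $\gamma>\|z\|/2$. So $f\le4\gamma^4/(\kappa^2\Lambda^4)$.

Excluding these candidates loses $\mathcal O(\kappa^2/\Lambda^2)$ in expectation.

Theorem 2(a), whose proof is independent of this appendix, and the inequality $\ln(1+m/\Lambda_+)\ge\ln(1+m)/\Lambda_+$ give $\rho_d(m,\Lambda_+)\ge c\kappa^2/\Lambda_+$. With $A_2=\mathbb E\|z(u,\tau)\|^2$, it follows that

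$$
A^2/A_2\ge2A-A_2\ge(1-\mathcal O(1/\Lambda))\rho_d(m,\Lambda_+)>0 .
$$

In particular $A>0$. Put $V=A_2/A^2$, which is at least $1$ by Cauchy–Schwarz.

Now let $r_0\le\|x\|\le r_1$. The variables $u$ and $\tau$ of step 2 are independent and uniform, and $Q(x)=A^{-1}\|x\|U^{\mathsf T}z(u,\tau)$. Therefore

$$
\mathbb E\|Q(x)\|^2=V\|x\|^2,\qquad \langle\mathbb EQ(x),x\rangle=\|x\|^2 .
$$

The law of $Q(x)$ is invariant under orthogonal maps that fix $x$. Its mean is thus parallel to $x$, and so equals $x$.

For shorter inputs, step 1 is unbiased and gives length at most $r_0$. For longer inputs, it reduces the length and adds bias $\|x\|-r_1\le\|x\|^2/r_1$. This proves (4). ∎

**Proof of Lemma 2.** Index the rounds from $t_0=\lceil3\Lambda VL^2/\mu^2\rceil$, and start at $w_{t_0}=0$. Each selected client quantizes its average gradient $g$ at $w_t$. Let $\bar q_t$ be the mean of the $K$ decoded vectors. The server obtains $w_{t+1}$ by projecting $w_t-\bar q_t/(\mu t)$ onto the ball of radius $D$.

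Condition on $w_t$, and write $e_t=w_t-w^*$. Then $\mathbb E\|g\|^2\le1+L^2\|e_t\|^2=\mathcal O(1)$. By (4), the bias $b_t=\mathbb E\bar q_t-\nabla F(w_t)$ has norm $\mathcal O(\varepsilon/\Lambda)$. Sampling without replacement gives no more variance than independent sampling, so

$$
\mathbb E\|\bar q_t\|^2\le2L^2\|e_t\|^2+2\|b_t\|^2+\frac VK\bigl(1+\Lambda^{-2}+L^2\|e_t\|^2\bigr).
$$

Expand the squared distance after one step. Use $\langle\nabla F(w_t),e_t\rangle\ge\mu\|e_t\|^2$ and

$$
\frac2\mu\|e_t\|\|b_t\|\le\frac{\|e_t\|^2}\Lambda+\frac{\Lambda\|b_t\|^2}{\mu^2},\qquad \frac{L^2(2+V/K)}{\mu^2t^2}\le\frac1{\Lambda t}.
$$

With $\Delta_t=\mathbb E\|e_t\|^2$ and $\alpha=2-2/\Lambda$, this gives

$$
\Delta_{t+1}\le\Bigl(1-\frac\alpha t\Bigr)\Delta_t+\frac{a_1}t+\frac{a_2}{t^2},\qquad a_1=\mathcal O\Bigl(\frac{\varepsilon^2}\Lambda\Bigr),\quad a_2=\frac{(1+\Lambda^{-2})V}{K\mu^2}.
$$

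Since $0\le1-\alpha/t\le(t/(t+1))^\alpha$ and $1/t-1/t^2\le1/(t+1)$, induction yields

$$
\Delta_t\le\frac{a_1}\alpha+\frac{a_2}{(\alpha-1)t}+D^2\Bigl(\frac{t_0}t\Bigr)^\alpha .
$$

Run $T=\lceil(1+C'/\Lambda)V/(K\varepsilon^2)\rceil$ rounds. Then $t_0/T=\mathcal O(\Lambda\varepsilon^2)$ and $\alpha\ge3/2$, so the last term is $\mathcal O(\varepsilon^2/\Lambda)$. A sufficiently large constant $C'$ gives $\Delta_{t_0+T}\le\varepsilon^2/\mu^2$. ∎

**Proof of Lemma 3.** Let $J$ be the number of nonzero radii in the upload, so that $\mathbb P(J=k)\le q^k/k!$. Given $J=k$, let $X_1,\dots,X_k$ be the corresponding terms of $S$. Each has the law of $rZ$ conditioned on $r>0$.

We claim that, for $i\le k$ and disjoint events $\mathcal A_1,\dots,\mathcal A_j\subseteq\{J=k\}$,

$$
\sum_{l=1}^j\frac{\|\mathbb E[X_i\mathbf 1_{\mathcal A_l}]\|^2}{\mathbb P(\mathcal A_l)}\le\frac{q^{k-1}}{k!}\cdot\frac{\Phi(j,\Lambda_-)}{\Lambda_-}.\tag{6}
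$$

Null events are omitted. To prove this, let $y_l=\mathbb E[X_i\mid\mathcal A_l]$. The left side equals $\sum_l\mathbb E[(2\langle X_i,y_l\rangle-\|y_l\|^2)\mathbf 1_{\mathcal A_l}]$. Bound each integrand by the maximum over all the $y_l$ and $y_0=0$.

Now condition on $J=k$ and on the norm of the Gaussian factor $Z$ of $X_i$. By (3), the maximum has mean at most $(\lambda/p)\|Z\|^2\Phi(j,\Lambda_-)$. The claim follows from $\mathbb E\|Z\|^2=1$ and $q\lambda/p\le1/\Lambda_-$.

Write $\phi=\Phi(m,\Lambda_-)/\Lambda_-$. Apply (6) to $\mathcal A_l=\{J=k,M=l\}$, using $\mathbb P(M=l)\ge\mathbb P(\mathcal A_l)$ and $\Phi(m+1,\cdot)\le2\Phi(m,\cdot)$. This gives

$$
\mathbb E\|\mathbb E[X_i\mathbf 1_{J=k}\mid M]\|^2\le2\phi\,q^{k-1}/k! .
$$

For $k=1$ we need a sharper bound. On $\{J=0\}$ the data are constant, so $M$ takes a single value $l_0$ there. The other $m$ values contribute at most $\phi$, by (6). Since $\mathbb P(\mathcal A_{l_0})/\mathbb P(M=l_0)\le q/(1-q)$, the value $l_0$ contributes at most $\phi q/(1-q)$.

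The triangle inequality in $L^2$ now gives

$$
\bigl(\mathbb E\|\mathbb E[S\mid M]\|^2\bigr)^{1/2}\le\sqrt\phi\left(\frac1{\sqrt{1-q}}+\sum_{k\ge2}k\sqrt{\frac{2q^{k-1}}{k!}}\right)=\sqrt\phi\,(1+\mathcal O(1/\Lambda)).\qquad∎
$$

**Proof of Lemma 4.** Let $\Pi$ be the sequence of all uplink bits. Let $\mathcal D_c$ be the data of upload $c$, and let $S_c$ be its value of $S$. The data of different uploads are independent. The score of $\Pi$ is $(d/v_0)\sum_c\mathbb E[S_c\mid\Pi]$.

The preceding bits determine the next sender, and its bit is a function of those bits and its own data. Thus each event $\{\Pi=\omega\}$ has the product form $\bigcap_c\{\mathcal D_c\in\mathcal B_c(\omega)\}$. The data are therefore independent given $\Pi$. For $c\ne c'$,

$$
\mathbb E\bigl\langle\mathbb E[S_c\mid\Pi],\mathbb E[S_{c'}\mid\Pi]\bigr\rangle=\mathbb E\langle S_c,S_{c'}\rangle=0 .
$$

Conditional independence also gives $\mathbb E[S_c\mid\Pi]=\mathbb E[S_c\mid\Pi,(\mathcal D_{c'})_{c'\ne c}]$. Once the other data are fixed, $\Pi$ is determined by the at most $R$ requested bits of upload $c$. It is then a function of $\mathcal D_c$ with at most $2^R$ values. Lemma 3 bounds each of the $n$ diagonal terms by $\Psi$. ∎

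## Appendix B: Proofs of Theorem 2 and Corollary 1

### A. Lemmas

We use the following identity, valid for all $a,h>0$:

$$
\Bigl(\int_a^{ae^h}r^{-2}dr\Bigr)^2\Big/\int_a^{ae^h}r^{-3}dr=2\tanh(h/2).\tag{7}
$$

**Lemma 5 (Upper bound).** *For every $\beta>0$,*

$$
\rho_d(m,\Lambda)\le\beta^{-1}\ln\bigl(1+s(\mathbb Ee^{\beta u_1^2}-1)\bigr).
$$

*Moreover, $\mathbb Ee^{\beta u_1^2}\le(1-2\beta/d)^{-1/2}$ for $\beta<d/2$.*

**Proof.** Fix a codebook, and let $f_i=1-\|u-e^{-\tau}y_i\|^2$, so that $f_0=0$. By Jensen's inequality,

$$
e^{\beta\mathbb E\max_if_i}\le1+\sum_{i\ge1}\mathbb E(e^{\beta f_i}-1)_+ .
$$

For $y_i\ne0$, put $a=\langle u,y_i\rangle/\|y_i\|$ and $t=e^{-\tau}\|y_i\|$. Then $f_i=t(2a-t)\le a^2$, and $f_i$ is positive only for $0<t<2a$. On that interval, convexity gives $e^{\beta f_i}-1\le(e^{\beta a^2}-1)f_i/a^2$. Also $\int_0^{2a}f_i\,dt/t=2a^2$.

The average of $(e^{\beta f_i}-1)_+$ over $\tau$ is thus at most $2\Lambda^{-1}(e^{\beta a^2}-1)\mathbf 1_{a>0}$. Since $a$ has the symmetric law of $u_1$, the first claim follows. The second follows termwise from $\mathbb Eu_1^{2k}\le(2k-1)!!/d^k$. ∎

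**Lemma 6 (Lower bound).** *Let $\xi_j$ be the expected maximum of $0$ and $j$ independent copies of $u_1$. For an integer $1\le\ell\le m$, put $j=\lfloor m/\ell\rfloor$ and $h=\Lambda/\ell$. Then*

$$
\Phi(m,\Lambda)\ge\ell\,\Phi(j,h)\ge2\ell\tanh(h/2)\,\xi_j^2 .
$$

*Moreover, $\xi_j\ge\mathbb E\bigl[W_+/(W_+^2+d)^{1/2}\bigr]$, where $W$ is the maximum of $j$ independent standard normal variables.*

**Proof.** For the first inequality, split $[0,\Lambda]$ into $\ell$ equal blocks and use a rescaled copy of one codebook on each.

For the second, take $j$ codewords of common length $b$ with independent uniform directions. Their expected value in (3) is at least $\int_1^{e^h}(2br\xi_j-b^2)r^{-3}dr$. Optimize over $b$ and use (7).

For the last claim, generate the $j$ directions by normalizing standard Gaussian vectors, and select the vector with the largest first coordinate. After normalization this coordinate is $W/(W^2+\chi^2_{d-1})^{1/2}$, with $\chi^2_{d-1}$ independent of $W$. Apply Jensen's inequality to $\chi^2_{d-1}$. ∎

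### B. Proof of Theorem 2

**(a)** The upper bound follows from $\rho_d\le1$ and Lemma 5 with $\beta=d/4$.

For the lower bound, $W\ge c\sqrt{\ln(1+j)}$ with probability at least a universal constant. Hence $\xi_j^2\ge c'\min\{1,\ln(1+j)/d\}$. Apply Lemma 6 with $\ell=\min\{m,\lfloor\Lambda\rfloor\}$, so that $h\ge1$. If $s\le1$, then $\ell=m$, and we obtain $\rho_d\ge c''s/d$. If $s>1$, then $\ell\ge\Lambda/2$ and $(1+j)^2\ge1+s$, which gives the claim.

**(b)** For $d=1$, the cell of a nonzero codeword is an interval on one side of $0$. Suppose that it meets the range in an interval of logarithmic length $h_i$. Each sign has probability $1/2$, so by (7) the cell contributes at most $\tanh(h_i/2)$ to (3). Equality holds when the codeword is the centroid.

Since $\sum_ih_i\le2\Lambda$, concavity gives $\Phi\le m\tanh(\Lambda/m)$. Conversely, use $\lceil m/2\rceil$ cells of equal logarithmic length on one side and $\lfloor m/2\rfloor$ on the other. This gives $\Phi\ge m\tanh(\Lambda/(m+1))$. The ratio of the two bounds is at least $\max\{m/(m+1),\tanh(\Lambda/(m+1))\}$, which tends to $1$ uniformly in $m$.

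**(c)** Letting $\beta\to0$ in Lemma 5 gives $\rho_d\le s/d$. For the converse, take $\ell=m$ in Lemma 6, so that $h=1/s\to\infty$. A single codeword of length $e^{h/2}/\sqrt d$ gives

$$
d\,\Phi(1,h)\ge\mathbb E\int_{e^{-h/2}}^{e^{h/2}}(2\sqrt d\,u_1-t)_+\,dt .
$$

The integral over $(0,\infty)$ has mean $1$. The omitted parts vanish uniformly in $d$, because $\mathbb E(\sqrt d\,u_1)^4\le3$.

**(d)** Take $\ell=\lceil\Lambda\ln s\rceil$ in Lemma 6. Then $h\to0$ and $\ln j\sim\ln s$, so $\rho_d\ge(1-o(1))\xi_j^2$. It suffices to consider sequences along which $a=(\ln s)/d$ converges in $[0,\infty]$.

Suppose that $a\to0$ or $a\to\infty$. Since $W/\sqrt{2\ln j}\to1$ in probability, Lemma 6 gives $\xi_j^2\ge(1-o(1))\,2a/(1+2a)$. This is asymptotic to $1-e^{-2a}$ in both cases. If $a\to\infty$, the matching upper bound is $\rho_d\le1$. If $a\to0$, Lemma 5 with $\beta=(1-\delta)d/2$ gives $\rho_d\le(1+o(1))\,2a/(1-\delta)$ for each fixed $\delta\in(0,1)$.

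Suppose that $a\to a_0\in(0,\infty)$. Then $d\to\infty$. Put $\rho_0=1-e^{-2a_0}$. The density of $u_1$ is proportional to $(1-t^2)^{(d-3)/2}$, so $d^{-1}\ln\mathbb P(u_1>t)\to\frac12\ln(1-t^2)$ for $0<t<1$. Thus $j\,\mathbb P(u_1>t)\to\infty$ whenever $t^2<\rho_0$, and $\liminf\xi_j^2\ge\rho_0$.

For $\beta=d/(2(1-\rho_0))$, Laplace's method gives

$$
\frac1d\ln\mathbb Ee^{\beta u_1^2}\to\max_{0\le y<1}\Bigl[\frac y{2(1-\rho_0)}+\frac12\ln(1-y)\Bigr]=\frac{\rho_0}{2(1-\rho_0)}-a_0 .
$$

Lemma 5 then gives $\limsup\rho_d\le\rho_0$. ∎

### C. Proof of Corollary 1

Apply Theorem 1 with $\varepsilon^2=c/T$ for items 1 and 2, and with $\varepsilon^2=c(\ln T)/T$ for item 3, where $c$ is an arbitrary positive constant. In each case $\Lambda\sim\frac12\ln T$.

By Theorem 2(a), $\rho_d$ is bounded away from $0$ exactly when $s$ is. This proves item 1. Item 3 follows from Theorem 2(c).

For item 2, we need that $\rho_d\to1$ exactly when $s\to\infty$. Sufficiency is Theorem 2(d). Suppose that $s$ is bounded along a subsequence. For $d=1$, Theorem 2(b) keeps $\rho_d$ away from $1$. For $d\ge2$, we have $\mathbb Ee^{\beta u_1^2}=o(e^\beta)$ as $\beta\to\infty$, so Lemma 5 with a large fixed $\beta$ does the same. ∎

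## Appendix C: Proof of Theorem 3

We again take $v=1$ and $\Lambda=\ln(1/\varepsilon)$.

**Lower bound.** Theorem 1 gives $n\ge(1-o(1))\varepsilon^{-2}$. It remains to prove $n=\Omega(\varepsilon^{-2}\Lambda/B)$.

Use the scalar instance of Appendix A in the first coordinate, and noiseless gradients $\mu w_i$ in the others. Write stochastic rounding as $\lfloor y+\upsilon\rfloor$ with $\upsilon$ uniform on $[0,1]$, and fix all randomness other than the data. Given the past, only the first integer of an upload depends on its data. This integer $M$ locates an affine function of $x_1,\dots,x_E$ among fewer than $2^B$ equally spaced thresholds.

We show that, for the events $\{J=k,M=l\}$, inequality (6) holds with $9B$ in place of $\Phi$. Condition further on the positions of the nonzero samples, on all samples except the one defining $X_i=rZ$, and on $Z=z$. By Jensen's inequality, this can only increase the left side of (6). Now $M$ is a quantization of $x=zr+r^2\theta/v_0$ with equally spaced thresholds, or is constant. Apart from the factor $\lambda/p$, the conditional contribution is

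$$
z^2\sum_{\text{cells }\mathcal C}\Bigl(\int_{\mathcal C}r^{-2}dr\Bigr)^2\Big/\int_{\mathcal C}r^{-3}dr,\tag{8}
$$

where the cells are the level sets of $M$ in $[\Lambda,r_{\max}]$.

If $|z|<8/\Lambda$, Cauchy–Schwarz bounds (8) by $z^2\Lambda_-\le1$.

Otherwise $\zeta=r\theta/(v_0z)$ satisfies $|\zeta|\le1/4$. Then $x$ has the sign of $z$, and

$$
\frac{d\ln|x|}{d\ln r}=\frac{1+2\zeta}{1+\zeta}\ge\frac23 .
$$

The cells are therefore intervals in $r$. Let $0<t_1<\dots<t_j$ be the magnitudes of the thresholds on this side of $0$. If $j\le2$, there are at most three cells. If $j\ge3$, at most three cells lie outside $t_2\le|x|\le t_j$. Equal spacing gives $t_j/t_2\le2^B$, so the remaining cells have total logarithmic length at most $\frac32B\ln2$ in $r$.

By (7) and $2\tanh(h/2)\le\min\{2,h\}$, expression (8) is at most $z^2(6+\frac32B\ln2)$. Averaging both cases over $z$ gives at most $7+\frac32B\ln2\le9B$, as claimed.

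The triangle inequality in the proof of Lemma 3 now gives $\mathbb E\|\mathbb E[S\mid M]\|^2=\mathcal O(B/\Lambda)$. The gains and step sizes of an upload do not depend on its own data. Hence Lemma 4 and (5) apply with $\Psi=\mathcal O(B/\Lambda)$, which proves the lower bound.

**Upper bound.** Each client applies nearest rounding to its average gradient, which is a known multiple of its differential. The server draws $\ln G$ uniformly from $[\ln G_-,\ln G_+]$, independently for each upload, where

$$
G_-=\frac\varepsilon{2\Lambda},\qquad G_+=\frac{2^B\Lambda\sqrt d}\varepsilon,\qquad P=\ln\frac{G_+}{G_-}=\mathcal O(B+\Lambda).
$$

Let $\psi(y)$ be the integer nearest to $y$ if that integer has magnitude at most $2^{B-1}-2$, and $0$ otherwise. The server can compute $\psi(Gx)$ from the limited integer. For $B\ge3$,

$$
a:=\int_0^\infty\frac{\psi(y)}{y^2}\,dy\ge\sum_{i=1}^{2^{B-1}-2}\frac1i\ge\frac B3 .
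$$

Decode each coordinate as $Q(x)=(P/a)\,\psi(Gx)/G$. Substitute $y=G|x|$ and use $0\le\psi(y)\le2y$ for $y>0$. This gives

$$
\mathbb EQ(x)=\frac xa\int_{G_-|x|}^{G_+|x|}\frac{\psi(y)}{y^2}\,dy,\qquad \mathbb EQ(x)^2\le\frac{2P}a\,x^2 .
$$

The mean lies between $0$ and $x$, and it equals $x$ when $\varepsilon/(\Lambda\sqrt d)\le|x|\le\Lambda/\varepsilon$. The bias of a coordinate is thus at most $(\varepsilon/\Lambda)(d^{-1/2}+x^2)$.

Applied coordinatewise, this quantizer satisfies (4) with $V=\max\{1,2P/a\}=\mathcal O(1+\Lambda/B)$. Lemma 2 gives the upper bound. Taking $\varepsilon^2$ proportional to $1/T$ gives the last statement of the theorem. ∎
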